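\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pc}{P_{\mathrm c}}
\newcommand{\Psh}{\Pr\nolimits_{\mathrm{sh}}}
\newcommand{\gE}{\gamma_{\mathrm E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact Fourth-Order Asymptotics for the Gaussian Multiple-Access Channel at Its Corner Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the largest code sizes for the scalar Gaussian multiple-access channel (MAC) to within $o(1)$ nats at the corner points of the capacity region, which are the points associated with successive interference cancellation. The number of users is arbitrary but fixed. Every codeword obeys a power constraint, the average probability of joint error is fixed in $(0,1)$, and the rates lie within $O(n^{-1/2})$ of a corner. We obtain the second-order, logarithmic and constant terms, with a converse that covers all codes. Independent random spherical codebooks attain every term, and the interior of the power ball gives no gain. The best earlier converse was of second order and covered two users. The main step is a Gaussian replacement for arbitrary near-optimal codes: the inner products between the codewords of different users cannot be arranged so as to gain more than $o(n^{-1/2})$ in error probability.
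\end{abstract}

\begin{IEEEkeywords}
Finite blocklength, multiple-access channel, converse, sphere packing, fourth-order asymptotics.
\end{IEEEkeywords}

\section{Introduction}
A low-latency uplink carries short packets from several devices at once. At a short blocklength $n$, the number of nats that can be sent differs noticeably from its capacity approximation, and the corrections of order $\sqrt n$, $\log n$ and $1$ all matter. They are called the second-, third- and fourth-order terms. We study them for $K$ single-antenna users and one receiver in Gaussian noise.

For $K=1$, the second-order term is given in \cite{PPV}, and the third-order term is $\frac12\log n$ \cite{PPV,TT}. Yavas, Kostina, and Effros \cite{YKE} used Shannon's bounds \cite{Sh} to confine the fourth-order term to a bounded interval. The interval was narrowed in \cite{gap}, where Euler's constant appears in the comparison of random codes with cone packing. See also \cite{Zl}.

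For $K\ge2$, second-order achievable regions were found by MolavianJazi and Laneman \cite{ML} and by Scarlett \emph{et al.} \cite{SMG}. Yavas, Kostina, and Effros \cite{YKEMAC} added the term $\frac12\log n$. Converses have been harder. Fong and Tan \cite{FT} proved the strong converse, and Kosut \cite{Ko} obtained an $O(\sqrt n)$ remainder. Tan \cite{Tan} recently found the exact second-order region at the two corner points of the two-user channel.

Bao, Xu, and You \cite{BXY} took up the fourth order for any number of users. They draw codewords uniformly from the power ball and use successive interference cancellation (SIC). At each stage they replace the interference by Gaussian noise and apply a single-user expansion. Their bounds concern this particular scheme. Table~\ref{tab} summarizes these works.

\begin{table}[h]
\centering
\caption{Results for the Gaussian MAC}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
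Paper&Bound&Users&Precision\\\hline
\cite{ML,SMG}&Achievability&$2$&Second order\\\hline
\cite{YKEMAC}&Achievability&Any&Third order\\\hline
\cite{FT}&Converse&Any&$O(\sqrt{n\log n})$\\\hline
\cite{Ko}&Converse&$2$&$O(\sqrt n)$\\\hline
\cite{Tan}&Exact, at corner points&$2$&Second order\\\hline
\cite{BXY}&Analysis of one scheme&Any&Fourth order\\\hline
This paper&Exact, at corner points&Any&Fourth order\\\hline
\end{tabular}
\end{table}

Three questions remain at the SIC operating points. First, what are the third- and fourth-order terms of the best code? Second, does the radial freedom proposed in \cite{BXY} improve them? Third, can the users design their codebooks together so that they interfere more favorably than random ones? The last question is the main obstacle to a converse. The received energy contains the inner products between the users' codewords, and a change of order $n^{-1/2}$ in their distribution is worth a constant number of nats.

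\subsection{Contributions}
We answer these questions for fixed $K$, per-codeword power constraints and average joint error, at rates within $O(n^{-1/2})$ of a corner point.

\emph{1) Exact fourth-order characterization:} We find the optimal error probability up to $o(n^{-1/2})$, and hence the optimal code sizes up to $o(1)$ nats. In particular, the logarithmic term of \cite{YKEMAC} is optimal there.

\emph{2) Optimality of the power shell:} Independent spherical codebooks attain the expansion. Any code that attains it has energy within $o(1)$ of the maximum on almost all codewords.

\emph{3) Gaussian replacement for arbitrary codes:} Projections of a good codebook are very nearly Gaussian, except in a set of directions of tiny measure. The other users can gain only by steering their signals into that set, and doing so costs more rate than it gains.

The third item builds on the concentration of the outputs of good codes \cite{PV}, on Sudakov's theorem on typical projections \cite{Su}, and on its refinement by second-order concentration \cite{BCG}. Passing to regular subcodes is in the spirit of the converses \cite{FT,Tan}. For the constant term we use a Gaussian product inequality \cite{NT,Mu} with Mulgund's tilting argument \cite{Mu}. Hoehner and Kur \cite{HK} used Gaussian correlation to bound partial coverings by subexponentially many caps. We reach exponentially many sets by perturbing the channel output slightly, an idea borrowed from the study of extremal processes \cite{BL}.

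Section~II gives the model and Section~III describes spherical codebooks. Section~IV states the results, and Section~V evaluates them for one and two users. Section~VI concludes. The main proofs are in the appendices.

\subsection{Notation}
Logarithms are natural, $\Phi$ is the standard normal distribution function, $Q=1-\Phi$, and $\gE$ is Euler's constant. We write $\|\cdot\|$ for the Euclidean norm in $\R^n$, and $|\cdot|$ for that of an array of fixed size. Vector inequalities are componentwise. The positive constants $c,C$ do not depend on $n$ and may change from line to line. Throughout, $n$ is large.

\section{System Model}
\subsection{Codebooks, Encoders and Decoder}
Fix $K\ge1$ and received powers $P_1,\dots,P_K>0$. User $k$ has a message $W_k$, uniform on $M_k$ values, and the messages are independent. Its codewords $x_k(w)\in\R^n$ satisfy $\|x_k(w)\|^2\le nP_k$. With $X_k=x_k(W_k)$, the output is
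\[
Y=X_1+\dots+X_K+Z,\qquad Z\sim\mathcal N(0,I_n).
\]
The decoder is any measurable function of $Y$. Let $\Pc$ be the probability that it recovers all $K$ messages, and let $\Pc^*$ be the supremum of $\Pc$ over all codes of the given sizes.

\subsection{Corner Points}
Put $N_0=1$ and $N_j=1+P_1+\dots+P_j$. Cancelling the users in the order $K,\dots,1$ gives the corner point $R_k=\frac12\log(N_k/N_{k-1})$. The other corners are obtained by relabeling. With $M_{[j]}=M_1\cdots M_j$, define $L=(L_1,\dots,L_K)$ by
\begin{equation}\label{L}
\log M_{[j]}=\frac n2\log N_j+\sqrt n\,L_j+\frac12\log n .
\end{equation}
We consider sequences of codes along which $L$ is bounded.

\section{Spherical Codebooks and Their Gaussian Limit}
\subsection{Energy Statistics}
Let $S_j=X_1+\dots+X_j$ and $Y_j=S_j+Z$, with $Y_0=Z$. Define
\begin{equation}\label{U}
U_j=\frac{\|Y_j\|^2-nN_j}{2N_j\sqrt n},\qquad V_j=U_j-U_0,\qquad \tau_j=\sqrt n\,(V_j-L_j),
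\end{equation}
and write $U=(U_0,\dots,U_K)$ and $V=(V_1,\dots,V_K)$. For $\mu_j=\mathcal N(0,N_jI_n)$, direct calculation gives
\begin{equation}\label{LR}
\frac{\mathrm d\mathcal N(S_j,I_n)}{\mathrm d\mu_j}(Y_j)=\frac{M_{[j]}}{\sqrt n}\,e^{\tau_j}.
\end{equation}

Let $\tilde U_0,\xi_1,\dots,\xi_K$ be independent centered Gaussian variables, with $\Var\tilde U_0=\frac12$ and $\Var\xi_k=P_kN_{k-1}$. Set
\[
\tilde U_j=\frac{\tilde U_0+\xi_1+\dots+\xi_j}{N_j},\qquad \tilde V_j=\tilde U_j-\tilde U_0,\qquad \Psi(L)=\Pr\{\tilde V\ge L\}.
\]
Let $p_j$ be the density of $(\tilde U_0,\dots,\tilde U_j)$, so that $p_0(u)=e^{-u^2}/\sqrt\pi$. Infinitesimal shifts of $\xi_k$ and of $\tilde U_0$ act on $\Psi$ as
\[
D_k=-\sum_{j\ge k}\frac1{N_j}\frac{\partial}{\partial L_j}\qquad\text{and}\qquad D_0=-\sum_{k=1}^KP_kD_k .
\]
Define the third-order operator
\[
\mathcal D=\frac16D_0^3+\sum_{k=1}^KP_kD_k^2\Big(\frac12D_0+\sum_{1\le i<k}P_iN_{i-1}D_i\Big).
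\]
The subscript ``sh'' means that the $X_k$ are independent and uniform on the spheres of radii $\sqrt{nP_k}$.

\begin{lemma}\label{shell}
For spherical inputs, $(U_0,\dots,U_j)$ has density $(1+o(1))p_j(u)$, uniformly on $|u|\le\log n$. Moreover $\Psh\{|U|>\log n\}=O(1/n)$ and, uniformly in $L$,
\[
\Psh\{V\ge L\}=\Psi(L)+n^{-1/2}\,\mathcal D\Psi(L)+o(n^{-1/2}).
\]
\end{lemma}
\begin{IEEEproof}
The variable $U_0$ is a normalized $\chi^2_n$ variable, with variance $\frac12$ and third cumulant $n^{-1/2}$. Given the past, $N_kU_k-N_{k-1}U_{k-1}$ equals $\sqrt{P_k}\|Y_{k-1}\|$ times a variable with density proportional to $(1-t^2)^{(n-3)/2}$. The tail bound follows. On $|u|\le\log n$, Stirling's formula shows that this increment has, up to a factor $1+O(n^{-1}\log^4n)$, the centered Gaussian density of variance
\[
P_kN_{k-1}+2P_kN_{k-1}U_{k-1}/\sqrt n .
\]
Expand these densities and that of $U_0$ to first order in $n^{-1/2}$. The cumulant of $U_0$ contributes $D_0^3/6$. A change $v$ in the $k$th variance contributes $\frac v2D_k^2$. Gaussian integration by parts turns the factor $N_{k-1}\tilde U_{k-1}=\tilde U_0+\sum_{i<k}\xi_i$ into the bracket in $\mathcal D$.
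\end{IEEEproof}

\subsection{Boundary Measures}
The constant term comes from the $K$ faces of the region $\{\tilde V\ge L\}$. Let $\bar\nu_j$ be the law of $\tilde U$ given $\tilde V_j=L_j$, multiplied by the density of $\tilde V_j$ at $L_j$. Let $\nu_j$ be its restriction to $\{u_k-u_0\ge L_k\text{ for all }k\ne j\}$. Its total mass is $|\nu_j|=-\partial\Psi/\partial L_j>0$. Define
\begin{equation}\label{q}
q_j(u)=\frac1{p_0(u)}\int p_j(u-L_j,u_1,\dots,u_{j-1},u)\prod_{1\le k<j}\one\{u_k-u+L_j\ge L_k\}\dd u_1\cdots\mathrm du_{j-1},
\end{equation}
with no integration when $j=1$. This function is continuous in $(u,L)$. It is uniformly bounded, because $\Var\tilde U_j=\frac12-\sum_{k\le j}P_k^2/(2N_j^2)<\frac12$.

Let $U^{(j)}$ be the vector with indices $j,\dots,K$ that starts from the density $p_0$ and then follows the transitions of the Markov chain $\tilde U$. By the Markov property, every bounded function $\eta$ of $(u_j,\dots,u_K)$ satisfies
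\begin{equation}\label{qbar}
\int\eta\dd\nu_j=\E\big[(\eta\,\bar q_j)(U^{(j)})\big],\qquad \bar q_j=q_j(u_j)\prod_{k>j}\one\{u_k-u_j+L_j\ge L_k\}.
\end{equation}
Since $\bar q_j\log\bar q_j$ is bounded, the following function is finite and continuous:
\begin{equation}\label{B}
B(L)=\mathcal D\Psi(L)-\sum_{j=1}^K\int\big(\gE+\log q_j(u_j)\big)\dd\nu_j(u).
\end{equation}

\section{Main Results}
In this section $K$ and the powers are fixed, and $L$ in \eqref{L} is bounded as $n\to\infty$.

\subsection{Achievability Bound}
\begin{theorem}\label{ach}
Draw all codewords independently and uniformly from their power spheres. Under joint nearest-neighbor decoding,
\[
\E\,\Pc\ge\Psi(L)+\frac{B(L)}{\sqrt n}-o(n^{-1/2}).
\]
\end{theorem}
\noindent\textit{Proof:} Only the errors in which exactly the users $1,\dots,j$ are wrong matter, for $j=1,\dots,K$. We count the competing tuples that satisfy the constraints of the smaller groups of users. Their mean number is asymptotically at most $q_j(U_j)e^{-\tau_j}$. Details are in Appendix~\ref{appA}.\hfill$\square$

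\subsection{Converse Bound}
\begin{theorem}\label{conv}
Every sequence of codes satisfies
\begin{equation}\label{converse}
\Pc\le\Psi(L)+\frac{B(L)}{\sqrt n}+o(n^{-1/2}).
\end{equation}
If equality holds up to $o(n^{-1/2})$, then $nP_k-\|X_k\|^2\to0$ in probability for every $k$.
\end{theorem}
\noindent\textit{Proof:} Appendix~\ref{appB} shows that, for a near-optimal code after expurgation and centering, $\Pr\{V\ge L\}$ exceeds its spherical value by at most $o(n^{-1/2})$. Appendix~\ref{appC} shows that $\Pc$ falls short of $\Pr\{V\ge L\}$ by at least the sum in \eqref{B} divided by $\sqrt n$, up to the same error.\hfill$\square$

For a point drawn uniformly from the power ball, as in \cite{BXY}, $nP_k-\|X_k\|^2$ tends to an exponential variable of mean $2P_k$. Typical codebooks of that kind are therefore strictly suboptimal at the fourth order.

\subsection{The Fourth-Order Region}
\begin{corollary}\label{region}
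We have $\Pc^*=\Psi(L)+B(L)/\sqrt n+o(n^{-1/2})$. In particular, let $\epsilon\in(0,1)$, let $\ell\in\R^K$ satisfy $\Psi(\ell)=1-\epsilon$, and suppose that
\[
\log M_{[j]}=\frac n2\log N_j+\sqrt n\,\ell_j+\frac12\log n+c_j+o(1),\qquad j=1,\dots,K.
\]
Evaluate $\nu_j$ at $\ell$. If $\sum_j|\nu_j|c_j<B(\ell)$, codes with error probability at most $\epsilon$ exist for all large $n$. If $\sum_j|\nu_j|c_j>B(\ell)$, they exist for no large $n$.
\end{corollary}
\begin{IEEEproof}
Combine the two theorems and expand $\Psi$ around $\ell$.
\end{IEEEproof}

\section{Evaluation for One and Two Users}
For $K=1$, put $P=P_1$ and $z=Q^{-1}(\epsilon)$. Given $\tilde V_1=\ell$, the variable $\tilde U_1$ has mean $\ell/(P+2)$ and variance $1/(P+2)$. The critical value of $c_1$ in Corollary~\ref{region} is then
\[
\frac{P^3+4P^2+6P+6}{6(P+1)^2(P+2)}\,z^2+\frac{P(5P+9)}{6(P+1)(P+2)}+\frac12\log\frac{2\pi P}{(P+1)^2}-\gE .
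\]
The coefficient of $z^2$ is the channel skewness of \cite{YKE}.

For $K=2$, write $u_0=u-L_2$, $s=N_2u-u_0$ and $v=P_1+P_2N_1$. Then
\[
q_2(u)=\frac{N_2\,e^{u^2-u_0^2-s^2/(2v)}}{\sqrt{2\pi v}}\;Q\!\left(\frac{P_1u_0+N_1L_1-P_1s/v}{\sqrt{P_1P_2N_1/v}}\right).
\]
The last factor has no single-user counterpart. It is smaller than one, so it increases $B$. Intuitively, competing pairs that violate the constraint of user~1 occur in rare large clusters, and so cause few errors.

\section{Conclusion}
At every corner point of the Gaussian MAC with a fixed number of users, independent spherical codebooks are optimal to within $o(1)$ nats, and the optimum is given by Gaussian integrals of fixed dimension. The converse uses the fact that all $K$ nested sum-rate constraints are tight. It does not cover the relative interior of the sum-rate face, and we have not quantified the $o(1)$ term.

\appendices
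\section{Proof of Theorem~\ref{ach}}\label{appA}
In all three appendices we pass to a subsequence on which $L$ converges, and we evaluate $\nu_j$, $\bar\nu_j$ and $q_j$ at the limit.

Nearest-neighbor decoding is optimal, so we may analyze another decoder. Fix $A>0$. For a candidate tuple $w$, put $Y_j(w)=Y-\sum_{k>j}x_k(w_k)$ and compute the statistics \eqref{U}. Call $w$ \emph{admissible} if $|U|\le\log n$ and $\tau_j\ge-A$ for all $j$. The decoder returns the admissible tuple with the smallest $\|Y_0(w)\|$. By Lemma~\ref{shell}, the true tuple is admissible with probability
\begin{equation}\label{adm}
\Psi(L)+n^{-1/2}\Big(\mathcal D\Psi(L)+A\sum_j|\nu_j|+o(1)\Big).
\end{equation}
Classify the competitors by the set $\mathcal J$ of users whose messages are wrong.

\subsection{Sets Other Than $\{1,\dots,j\}$}
For such a set, $\sum_{k\in\mathcal J}R_k<\frac12\log(1+\sum_{k\in\mathcal J}P_k)$. Put $Y_{\mathcal J}=Z+\sum_{k\in\mathcal J}X_k$. A competitor is at least as close as the true tuple only if the sum of its wrong codewords lies within $\|Z\|$ of $Y_{\mathcal J}$. That sum is isotropic, so the bound on the area of a spherical cap gives probability at most $(\|Z\|/\|Y_{\mathcal J}\|)^{n-1}$. The ratio $\|Y_{\mathcal J}\|^2/\|Z\|^2$ concentrates exponentially around $1+\sum_{k\in\mathcal J}P_k$. By the union bound, these errors have exponentially small probability.

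\subsection{The Set $\{1,\dots,j\}$}
Condition on the transmitted codewords and on $Z$, with the true tuple admissible. Let $p$ be the probability that one given competitor is admissible and at least as close. The competitors form a product of $j$ independent codebooks of sizes $m_k=M_k-1$. We claim that
\begin{equation}\label{void}
\Pr\{\text{no such competitor}\}\ge(1-p)^{m_1\cdots m_j}.
\end{equation}
This is an equality for $j=1$. In general, condition on the first $j-1$ codebooks. By Jensen's inequality, the left side is at least the $m_j$th power of its value for $m_j=1$. For $m_j=1$, condition on the single codeword of user $j$, apply the induction hypothesis, and use Jensen's inequality again. This proves \eqref{void}.

A competitor has the same $U_j$ as the true tuple. It is at least as close exactly when its own value $\tau'$ of $\tau_j$ is at least the true one. By \eqref{LR} and rotation invariance, the conditional density of its statistics $(u_0,\dots,u_{j-1})$ equals $\sqrt n\,e^{-\tau'}/M_{[j]}$ times a ratio of two densities. The numerator is the density of $(U_0,\dots,U_j)$ for spherical inputs, and the denominator is the density of $U_j$ under $\mu_j$. Apply Lemma~\ref{shell} and substitute $u_0=U_j-L_j-\tau'/\sqrt n$. This gives
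\[
M_{[j]}\,p\le(1+o(1))\int_{\tau_j}^\infty e^{-\tau'}q_j^{(n,\tau')}(U_j)\dd\tau',
\]
where $q_j^{(n,\tau')}$ is \eqref{q} with $L_j+\tau'/\sqrt n$ in place of $L_j$, and $L_k-A/\sqrt n$ in place of $L_k$ for $k<j$. The right side is at most $Ce^{-\tau_j}$ and tends pointwise to $q_j(U_j)e^{-\tau_j}$.

By \eqref{void}, Lemma~\ref{shell} and dominated convergence, $\sqrt n$ times the probability of this type of error has upper limit at most
\[
\iint_{-A}^\infty\big(1-e^{-q_je^{-\tau}}\big)\dd\tau\dd\nu_j=\int\big(A+\gE+\log q_j+E_1(q_je^A)\big)\dd\nu_j .
\]
Here $E_1(x)=\int_x^\infty e^{-t}t^{-1}\mathrm dt\le1/x$, so the last term contributes at most $e^{-A}$ by \eqref{qbar}. Subtract these errors from \eqref{adm} and let $A\to\infty$.\hfill$\square$

\section{Proof of Theorem~\ref{conv}: Gaussian Replacement}\label{appB}
\subsection{Expurgation and the Main Estimate}
We may assume that $\Pc\ge\Psi(L)-C/\sqrt n$. In particular $\Pc\ge2c_0$ for a constant $c_0>0$. As long as some message of some user has conditional success probability below $c_0$, delete it. The quantity $M_{[K]}(\Pc-c_0)$ never decreases. So if a fraction $\alpha$ of the tuples survives, then $\alpha\ge c_0$, and $\Pc$ has increased by at least $c_0(1/\alpha-1)\ge c_0\log(1/\alpha)$. Meanwhile $\Psi(L)$ has changed by at most $C\log(1/\alpha)/\sqrt n$.

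It therefore suffices to prove Theorem~\ref{conv} for the expurgated codes. This includes its last assertion, because equality in \eqref{converse} then forces $\alpha\to1$.

Describe the Gram matrix of the inputs by the symmetric $K\times K$ array $g$, where
\[
\ip{X_i}{X_k}=nP_k\one\{i=k\}+\sqrt n\,g_{ik}.
\]
Let $\tilde g$ be symmetric, with zero diagonal and independent $\mathcal N(0,P_iP_k)$ entries above it.

\begin{proposition}\label{repl}
For the expurgated codes, put $\delta=\sum_k\E\min\{nP_k-\|x_k(W_k)\|^2,\sqrt n\}$. After the mean of each codebook is subtracted from its codewords,
\[
\Pr\{V\ge L\}\le\Psh\{V\ge L\}+n^{-1/2}\big(-c\delta+o(1)\big).
\]
Moreover $g\to\tilde g$ in law, $\E|g|^2=O(1)$, and $\Pr\{|g|>n^{1/4}\}=o(n^{-1/2})$.
\end{proposition}
The rest of this appendix proves the proposition.

\subsection{The Law of the Statistics Given the Codewords}
Put $\Gamma_k=g_{kk}/2+\sum_{i<k}g_{ik}$ and $\zeta_k=\ip{X_k}Z/\sqrt n$. Then
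\begin{equation}\label{NV}
N_jV_j=\sum_{k\le j}(\Gamma_k+\zeta_k-P_kU_0).
\end{equation}
Let $\varphi$ be the centered Gaussian density with covariance $\mathrm{diag}(\frac12,P_1,\dots,P_K)$.

\begin{lemma}\label{cond}
Given the codewords, the law of $(U_0,\zeta)$ is within $C(1+|g|^2)/n$ in total variation of the signed density $\varphi\cdot(1+n^{-1/2}H_g)$. Here $H_g$ is a polynomial that is affine in $g$ and does not depend on $n$.
\end{lemma}
\begin{IEEEproof}
The claim is trivial if $|g|>c\sqrt n$. Otherwise $\zeta\sim\mathcal N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(P_k)+g/\sqrt n$ is uniformly positive definite. Also
\[
U_0=\frac{\chi^2_{n-K}-(n-K)}{2\sqrt n}+\frac{\zeta^{\mathsf T}\Sigma^{-1}\zeta-K}{2\sqrt n},
\]
and the first term is independent of $\zeta$. Its density has a one-term Edgeworth expansion with $L^1$ error $O(1/n)$ \cite[Ch.~VII]{Pe}. Apply Taylor's formula to the shift given by the second term, and to the density of $\zeta$ as a function of $\Sigma$.
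\end{IEEEproof}

Consequently, uniformly in $L$,
\begin{equation}\label{F}
\Pr\{V\ge L\mid g\}=F(\Gamma,L)+n^{-1/2}\hat F(g,L)+O\big((1+|g|^2)/n\big),
\end{equation}
where $F$ is computed from \eqref{NV} under $\varphi$. The function $F$ is smooth with bounded derivatives, and $\partial F/\partial\Gamma_k>0$ everywhere. The correction satisfies $|\hat F|\le C(1+|g|)$ and
\begin{equation}\label{Fhat}
|\hat F(g,L)-\hat F(g',L')|\le C(1+|g'|)\big(|g-g'|+|L-L'|\big).
\end{equation}

\subsection{Removal of Large Eigenvalues}
Set $\Lambda=\log^4n$ and $T=\sqrt{n\Lambda}$. An event holds \emph{overwhelmingly} if it fails with probability $O(e^{-T})$.

Let $\Pi$ project onto the eigenvectors of $\sum_k\E[x_k(W_k)x_k(W_k)^{\mathsf T}]$ with eigenvalues above $\Lambda$, and let $h$ be its rank. Define
\[
X_k^\circ=(I-\Pi)x_k(W_k),\quad m_k=\E X_k^\circ,\quad X_k=X_k^\circ-m_k,\quad d_k=nP_k-\|X_k^\circ\|^2\ge0 .
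\]
From now on all statistics refer to these $X_k$, and $\delta$ means $\sum_k\E\min\{d_k,\sqrt n\}$. We will show that $h=0$, so this agrees with Proposition~\ref{repl}. We have
\[
\E X_kX_k^{\mathsf T}\preceq\Lambda I,\qquad\|m_k\|^2\le\Lambda,\qquad\|X_k\|\le C\sqrt n,\qquad h\Lambda\le\sum_k\E d_k,
\]
and $\sqrt n\,g_{kk}=-d_k-\|m_k\|^2-2\ip{X_k}{m_k}$. Hence
\begin{equation}\label{G}
\Gamma_k=G_k-\frac{d_k+\|m_k\|^2}{2\sqrt n},\qquad G_k=\frac{\ip{X_k}{S_{k-1}-m_k}}{\sqrt n}.
\end{equation}

The modified code has a list decoder. Take a $1/n$-net, with at most $n^{2h}$ points, of the ball of radius $C\sqrt n$ in the range of $\Pi$. For each net point, add it and $\sum_km_k$ to the output and run the original decoder. Let $\mathcal S$ be the event that the list contains the true tuple. For every tuple, the success probability has dropped by at most $1/n$.

Condition on the messages of the users $k>j$. Each value of $Y_j$ then yields at most $n^{2h}$ tuples, so \eqref{LR} gives, for every Borel set $\mathcal B$,
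\begin{equation}\label{basic}
\Pr\{\mathcal S,\ \tau_j\le t,\ Y_j\in\mathcal B\}\le n^{2h-1/2}e^t\mu_j(\mathcal B).
\end{equation}

Let $\mathcal G$ be the event that $\tau_j\le CT-\sum_{k\le j}d_k/(2N_j)$ for all $j$. Given any one message, each $\ip{X_i}{X_k}$ with $i\ne k$ has second moment at most $CT^2$. Also $|\ip{X_k}{m_k}|\le CT$. By \eqref{NV}, \eqref{G} and Chebyshev's inequality, a large enough constant in $\mathcal G$ gives
\begin{equation}\label{each}
\Pr\{\mathcal S\cap\mathcal G\mid W_k=w\}\ge c_0/2\qquad\text{for all }k,w.
\end{equation}
Together with \eqref{basic} for $j=K$, this yields $\Pr\{d_k\ge t\}\le n^{2h}e^{CT-t/(2N_K)}$. Thus $h\Lambda\le C(T+h\log n)$, so $h\le CT/\Lambda$. It follows that $d_k\le CT$ overwhelmingly, and
\begin{equation}\label{d}
\E d_k\le C\sqrt\Lambda\,\delta+o(1),\qquad \E g_{kk}^2\le C\Lambda\delta/\sqrt n+o(1).
\end{equation}

\subsection{Concentration of the Partial Outputs}
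\begin{lemma}\label{conc}
There is $r=C\sqrt T$ with the following property. For $0\le j\le K$ and every Borel set $\mathcal A$ with $\mu_j(\mathcal A)\ge\frac12$, we have $\dist(Y_j,\mathcal A)\le r$ overwhelmingly, uniformly in $\mathcal A$.
\end{lemma}
\begin{IEEEproof}
Gaussian concentration gives $\mu_j\{\dist(\cdot,\mathcal A)\ge t\}\le e^{-t^2/(2N_j)}$, which settles $j=0$. Suppose the claim holds for $j-1$ with radius $r'$. Call a value $x$ of $X_j$ \emph{near} if
\[
\mu_{j-1}\{y:\dist(x+y,\mathcal A)\le t+r'\}\ge\tfrac12 .
\]
Recall that $Y_{j-1}$ is independent of $W_j$. Given a near value, $\dist(Y_j,\mathcal A)\le t+2r'$ overwhelmingly. Given any other value, the hypothesis applies to the complementary set, so $\dist(Y_j,\mathcal A)\ge t$ overwhelmingly. By \eqref{each} and \eqref{basic},
\[
\tfrac{c_0}4\Pr\{X_j\text{ is not near}\}\le\Pr\{\mathcal S,\ \mathcal G,\ \dist(Y_j,\mathcal A)\ge t\}\le e^{CT-t^2/(2N_j)}.
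\]
Take $t$ to be a large multiple of $\sqrt T$.
\end{IEEEproof}

We use the lemma in two ways. Both rest on the Poincar\'e inequality $\Var_{\mu_j}f\le N_j\int\|\nabla f\|^2\mathrm d\mu_j$ and Chebyshev's inequality. First, if $f$ is $\lambda$-Lipschitz, then
\begin{equation}\label{lip}
\Big|f(Y_j)-\int f\dd\mu_j\Big|\le C\lambda r\qquad\text{overwhelmingly, and also in }L^1.
\end{equation}
Second, suppose that $\int\|\nabla f\|^2\mathrm d\mu_j\le a^2$ and $\|\nabla^2f\|_{\rm op}\le b$ everywhere. The set $\mathcal A$ on which $|f-\int f\mathrm d\mu_j|\le2a\sqrt{N_j}$ and $\|\nabla f\|\le2a$ has measure at least $\frac12$. If $\dist(y,\mathcal A)\le t$ and $t\ge1$, Taylor's formula gives
\begin{equation}\label{second}
\Big|f(y)-\int f\dd\mu_j\Big|\le C(at+bt^2),\qquad\|\nabla f(y)\|\le2a+bt .
\end{equation}

\begin{lemma}\label{mom}
Let $X_i'$ be an independent copy of $X_i$.
\begin{enumerate}
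\item[(a)] For all $i,k$ and every fixed $p\ge2$, we have $\E[|\ip{X_k}{X_i'}|^p\mid X_k]\le C_pn^{p/2}$ overwhelmingly. In particular $\E|\ip{X_k}{X_i'}|^p=O(n^{p/2})$. Also $|\ip{X_k}{m_k}|\le Cr\sqrt\Lambda$ overwhelmingly.
\item[(b)] In Frobenius norm, $\|\E X_kX_k^{\mathsf T}-P_kI\|_{\rm F}^2\le C\Lambda T$.
\item[(c)] The off-diagonal entries of $g$ converge jointly in law to those of $\tilde g$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $v$ be a unit vector. Since $X_i=Y_i-Y_{i-1}$, \eqref{lip} gives $|\ip{X_i}v|\le Cr$ overwhelmingly. This proves the last claim, and also $\E|\ip{X_i}v|^p\le C\Lambda r^{p-2}$. So the seminorm $y\mapsto(\E|\ip{X_i'}y|^p)^{1/p}$ has a Lipschitz constant $\lambda$ with $\lambda r\le C\Lambda^{1/p}T^{1-1/p}=o(\sqrt n)$. Its Gaussian means are $O(\sqrt n)$. Apply \eqref{lip} to $Y_k$ and $Y_{k-1}$, and use the triangle inequality.

(b) Let $A=\E X_kX_k^{\mathsf T}-P_kI$ and $f(y)=y^{\mathsf T}Ay$. Because $\E X_k=0$,
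\[
\|A\|_{\rm F}^2=\Big(\E f(Y_k)-\int f\dd\mu_k\Big)-\Big(\E f(Y_{k-1})-\int f\dd\mu_{k-1}\Big).
\]
By Lemma~\ref{conc} and \eqref{second}, this is at most $C(\|A\|_{\rm F}\,r+\Lambda r^2)$, and (b) follows.

(c) Fix the argument of the joint characteristic function. We replace the $X_k$ by independent $\mathcal N(0,P_kI)$ vectors, one at a time. At step $k$ the characteristic function is $\E f(X_k)$, with
\[
f(x)=\E\exp\big(\mathrm i\vartheta+\mathrm i\ip x\Xi/\sqrt n\big).
\]
Here $(\vartheta,\Xi)$ depends only on the other vectors, and $\Xi$ is a fixed linear combination of them. So $f$ is $C\sqrt{\Lambda/n}$-Lipschitz, and $\|\Xi\|^2/n$ tends in probability to a constant $v$. Two uses of \eqref{lip} give
\[
\E f(X_k+\sqrt{N_{k-1}}\,Z)=\E f(Y_k)+o(1)=\E f(\sqrt{N_k}\,Z)+o(1).
\]
Averaging over Gaussian noise of variance $N_{k-1}$ multiplies $f$ by $e^{-N_{k-1}v/2}$, up to a uniform additive $o(1)$. Hence $\E f(X_k)=\E f(\sqrt{P_k}\,Z)+o(1)$. For Gaussian vectors the claim is the central limit theorem.
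\end{IEEEproof}

\subsection{Projections of One Codebook}
Fix $k$. Under $\varphi$, the conditional variance of $\zeta_k-P_kU_0$ given $\{\zeta_i-P_iU_0\}_{i\ne k}$ equals $P_k+\sigma^2$ with $\sigma>0$, because those variables do not determine $U_0$. Put $\bar P=\E\|X_k\|^2/n$ and
\begin{gather*}
J_t(u)=\Phi\Big(\frac{u-t}\sigma\Big),\qquad \chi_t(v)=\Phi\Big(\frac{-t}{\sqrt{\sigma^2+v}}\Big),\\
f_t(y)=\sqrt n\,\Big[\E J_t\big(\ip{X_k}y/\sqrt n\big)-\chi_t\big(\bar P\|y\|^2/n\big)\Big].
\end{gather*}
Note that $\chi_t(v)$ is the mean of $J_t$ under $\mathcal N(0,v)$. So $f_t(y)$ measures how far the projection of the codebook on $y$ is from Gaussian. Define
\[
f^*(y)=\max_{t\in n^{-1}\mathbb Z,\ |t|\le n}|f_t(y-m_k)|\le\sqrt n,\qquad\mathcal B_k=\{f^*>n^{-1/20}\},\qquad\Delta_k=\E[f^*(Y_{k-1})\mid W],
\]
where $W$ is the tuple of messages.

\begin{lemma}\label{proj}
The following estimates hold.
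\begin{enumerate}
\item[(a)] $\mu_{k-1}(\mathcal B_k)\le e^{-n^{1/4}}$.
\item[(b)] $f^*(Y_{k-1})\le C\log^6n$, except with probability $O(n^2e^{-T})$.
\item[(c)] $\E(f^*(Y_{k-1})-\Delta_k)^2\le n^{-1/2+o(1)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $X=X_k$, $N=N_{k-1}$ and $\mu=\mu_{k-1}$. We first show that, uniformly in $t$,
\begin{equation}\label{three}
\Big|\int f_t\dd\mu\Big|\le\frac{C\Lambda}{\sqrt n},\qquad\|\nabla^2f_t\|_{\rm op}\le\frac{C\Lambda}{\sqrt n},\qquad\int\|\nabla f_t\|^2\dd\mu\le\frac{C\Lambda T}n .
\end{equation}
The derivatives of $J_t$ are bounded, and $|\chi_t^{(l)}(v)|\le C(\sigma^2+v)^{-l}$ for $l=1,2$. With $\E XX^{\mathsf T}\preceq\Lambda I$, this gives the Hessian bound, and also $\|\nabla f_t\|\le C\sqrt\Lambda$ everywhere.

Let $v(x)=N\|x\|^2/n$ and $\bar v=N\bar P$. Overwhelmingly, $|v(X)-\bar v|\le CT/n$. The $\mu$-means of the two terms in the bracket defining $f_t$ are therefore $\E\chi_t(v(X))=\chi_t(\bar v)+O(T^2/n^2)$ and $\chi_t(\bar v)+O(1/n)$. This gives the first bound.

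For the third bound, note that
\[
\nabla f_t(y)=\E\big[J_t'(\ip Xy/\sqrt n)\,X\big]-2\bar P\chi_t'(\bar P\|y\|^2/n)\,y/\sqrt n .
\]
Let $a_0(v)$ be the mean of $J_t'$ under $\mathcal N(0,v)$. The mean of $J_t''$ is $2\chi_t'(v)$. Projecting onto affine functions in $L^2(\mu)$ gives
\[
J_t'(\ip xy/\sqrt n)=a_0(v(x))+2\chi_t'(v(x))\ip xy/\sqrt n+R_x(y).
\]
We treat the three parts in turn.
\begin{itemize}
\item Since $\E X=0$, we have $\|\E[a_0(v(X))X]\|^2\le\Lambda\Var a_0(v(X))\le C\Lambda T^2/n^2$.
\item By Lemma~\ref{mom}(b), the matrix $\E[\chi_t'(v(X))XX^{\mathsf T}]-\chi_t'(\bar v)\bar PI$ has Frobenius norm at most $C\sqrt{\Lambda T}+C\Lambda T/\sqrt n$. Replacing $\bar P\|y\|^2/n$ by $\bar v$ in the radial term of $\nabla f_t$ costs $O(1/n)$ in mean square. So the linear part and the radial term cancel, up to a mean square of $C\Lambda T/n$.
\item For a Gaussian pair with fixed variances, differentiating the mean of a product of two functions with respect to the covariance differentiates each function once. Taylor's formula at covariance zero thus gives $|\int R_xR_{x'}\mathrm d\mu|\le C\ip x{x'}^2/n^2$. By Lemma~\ref{mom}(a),
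\[
\int\|\E[R_X(y)X]\|^2\dd\mu(y)\le C\,\E|\ip X{X'}|^3/n^2\le C/\sqrt n .
\]
\end{itemize}
This proves \eqref{three}.

Now apply \eqref{second} to each of the $O(n^2)$ functions in $f^*$. The shift by $m_k$ adds at most $\sqrt\Lambda$ to every distance. At distance $2n^{1/6}$ we get $|f_t|\le n^{-1/12+o(1)}$, and Gaussian concentration gives (a). At distance $2r$ we get $|f_t|\le C\log^6n$ and $\|\nabla f_t\|\le n^{-1/4+o(1)}$. Lemma~\ref{conc} then gives (b), and also $\E\|\nabla f^*(Y_{k-1})\|^2\le n^{-1/2+o(1)}$. The Poincar\'e inequality for $Z$ gives (c).
\end{IEEEproof}

\subsection{Replacing the Users One at a Time}
We show that
\begin{equation}\label{R}
\sqrt n\,\big(\Pr\{V\ge L\}-\Psh\{V\ge L\}\big)\le-c\delta+\sum_k\E\Delta_k+o(1).
\end{equation}

By Lemma~\ref{mom}(a), there is a constant $C_1$ such that $\Pr\{|G|\le C_1\mid W_k\}\ge\frac12$ overwhelmingly. By \eqref{G} and the monotonicity of $F$, for each $k$,
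\[
F(\Gamma,L)\le F(G,L)-c\min\{d_k/\sqrt n,1\}\,\one\{|G|\le C_1\}.
\]
Averaging over $k$ gives
\begin{equation}\label{pen}
\E F(\Gamma,L)\le\E F(G,L)-c\delta/\sqrt n+O(e^{-T}).
\end{equation}

Put $F_K=F(\cdot,L)$. Obtain $F_{k-1}$ from $F_k$ by averaging its last argument over $\mathcal N(0,P_k(N_{k-1}-1))$. Given all summands in \eqref{NV} except the $k$th, the event $\{V\ge L\}$ is either empty or a half-line in the $k$th summand. Hence
\[
F_k(G_1,\dots,G_k)=\int\Phi\Big(\frac{G_k-t}{\sqrt{\sigma^2+P_k}}\Big)\rho(\mathrm dt),\qquad F_{k-1}(G_1,\dots,G_{k-1})=\int\chi_t(P_kN_{k-1})\,\rho(\mathrm dt),
\]
where $\rho$ is a measure of mass at most one that depends on $G_1,\dots,G_{k-1}$.

Condition on $W_1,\dots,W_{k-1}$ and average $f_t(S_{k-1}-m_k+Z)$ over $Z$. This gives
\[
\bigg|\E\,\Phi\Big(\frac{G_k-t}{\sqrt{\sigma^2+\|X_k\|^2/n}}\Big)-\chi_t\Big(\bar P+\frac{\bar P\|S_{k-1}-m_k\|^2}n\Big)\bigg|\le\frac{\Delta_k}{\sqrt n}+\frac Cn .
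\]
The bound holds for every real $t$. Indeed, both terms are Lipschitz in $t$, and for $|t|>n$ they are within $O(1/n)$ of the same limit.

Let $\varepsilon_n=(\Lambda+\sum_i\E d_i)/n$. Up to errors of $L^1$ norm $O(\varepsilon_n)$, the quantity $\|X_k\|^2/n$ equals $P_k$, and the argument of $\chi_t$ equals
\[
P_kN_{k-1}+2P_k(G_1+\dots+G_{k-1})/\sqrt n .
\]
Expand $\chi_t$, integrate against $\rho$, and use $\E|G|^2=O(1)$. We obtain
\begin{equation}\label{step}
\Big|\E F_k-\E F_{k-1}-\frac{\E\Theta_k}{\sqrt n}\Big|\le\frac{\E\Delta_k}{\sqrt n}+C\varepsilon_n .
\end{equation}
Here $\Theta_k$ is $P_k(G_1+\dots+G_{k-1})$ times the Gaussian average of $\partial_k^2F_k$ over its last argument. It is a continuous function of $G$ and $L$, with at most linear growth in $G$.

Spherical inputs have $\Gamma=G$ and satisfy \eqref{step} with right side $O(1/n)$. This is because a coordinate of a uniform point on the sphere is within $O(1/n)$ of a Gaussian variable in total variation \cite{DF}. By Lemma~\ref{mom}, $\E\Theta_k$ has the same limit for the code as for spherical inputs. By \eqref{Fhat}, \eqref{d} and Lemma~\ref{mom}, the two values of $\E\hat F(g,L)$ differ by $o(1+\delta)$. Finally, $\sqrt n\,\varepsilon_n=o(1+\delta)$ and $\E|g|^2\le C\Lambda$. Summing \eqref{step} over $k$ and using \eqref{F} and \eqref{pen} proves \eqref{R}.

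\subsection{Exceptional Directions Cost More Than They Gain}
Put $L_j'=L_j-(2h+1)n^{-1/2}\log n$. Since $h\le CT/\Lambda$, we have $L'-L\to0$. Let $\pi_1=0$ and, for $k\ge2$,
\[
\pi_k=\Pr\big\{V\ge L',\ V_{k-1}\le L'_{k-1}+n^{-1/4},\ Y_{k-1}\in\mathcal B_k\big\}.
\]
By \eqref{basic} and Lemma~\ref{proj}(a), this event meets $\mathcal S$ with probability $O(n^{-3/2})$. By \eqref{basic}, so does the complement of $\{V\ge L'\}$. Using also \eqref{F} and \eqref{Fhat},
\[
\Pr\{\mathcal S\}\le\Pr\{V\ge L'\}-\pi_k+O(n^{-3/2})\le\Pr\{V\ge L\}-\pi_k+\frac{C(h+1)\log n}{\sqrt n}.
\]
By assumption and Lemma~\ref{shell}, $\Pr\{\mathcal S\}\ge\Psh\{V\ge L\}-C/\sqrt n$. So \eqref{R} yields
\begin{equation}\label{close}
c\delta+\sqrt n\,\max_k\pi_k\le C(h+1)\log n+\sum_k\E\Delta_k .
\end{equation}

We next bound $\E\Delta_k$ in terms of $\pi_k$. Lemma~\ref{proj}(a) gives $\E\Delta_1=o(1)$, so let $k\ge2$. Write $\mathcal H=\{\Delta_k>2n^{-1/20}\}$ and $\mathcal T=\{|g|\le\log^{1/3}n\}$. Both events depend only on the messages.

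On $\mathcal T$, \eqref{F} shows that the first two conditions in $\pi_k$ hold with conditional probability at least
\[
n^{-1/4}e^{-C\log^{2/3}n}-O(n^{-1/2}\log n)\ge n^{-0.3}.
\]
By Lemma~\ref{proj}(c) and Chebyshev's inequality, $\Pr\{\mathcal H,\ Y_{k-1}\notin\mathcal B_k\}\le n^{-0.39}$. Hence
\[
\Pr\{\mathcal H\cap\mathcal T\}\le n^{0.3}\pi_k+n^{-0.09}.
\]
Lemma~\ref{mom}(a) with $p=21$ gives $\Pr\{\mathcal T^c\}\le C\log^{-7}n+\delta/\sqrt n$, where the last term covers the events $d_i>\sqrt n$. By Lemma~\ref{proj}(b),
\begin{equation}\label{Delta}
\E\Delta_k\le o(1)+C\log^6n\cdot\Pr\{\mathcal H\}\le o(1+\delta)+n^{1/3}\pi_k .
\end{equation}

Substituting \eqref{Delta} into \eqref{close} gives
\[
\delta+\sqrt n\,\max_k\pi_k\le C(h+1)\log n .
\]
On the other hand, $h\Lambda\le\sum_k\E d_k$ and \eqref{d} give $h\log^2n\le C\delta+o(1)$. Therefore $h=0$ for large $n$, and then $\delta=O(\log n)$ and $\pi_k=O(n^{-1/2}\log n)$.

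Now \eqref{Delta} reads $\E\Delta_k=o(1+\delta)$, and \eqref{R} becomes the inequality in Proposition~\ref{repl}. The claims about $g$ follow from \eqref{d}, from Lemma~\ref{mom}, and from the overwhelming bound $d_k\le CT$.\hfill$\square$

\section{Proof of Theorem~\ref{conv}: The Constant Term}\label{appC}
\subsection{A Bound for Distant Half-Spaces}
We use the following inequality \cite[Sec.~4]{Mu}, which is also a consequence of \cite[Th.~2.4]{NT}. Let $e_1,\dots,e_m$ be unit vectors and $Z\sim\mathcal N(0,I_n)$. Let $f_i:\R\to[0,\infty)$ be bounded and log-concave, with $\int xf_i(x)\dd\Phi(x)=0$. Then
\begin{equation}\label{prod}
\E\prod_if_i(\ip Z{e_i})\ge\prod_i\int f_i\dd\Phi .
\end{equation}
The next lemma adapts the tilting argument of \cite{Mu} to unequal thresholds.

\begin{lemma}\label{half}
There is a function $\kappa$, with $\kappa(b)\to1$ as $b\to\infty$, such that for all unit vectors $e_i$ and all thresholds $b_i\ge b>0$,
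\[
\Pr\{\ip Z{e_i}\le b_i\text{ for all }i\}\ge\exp\Big(-\kappa(b)\sum_iQ(b_i)\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $s=\Phi'(z)/\Phi(z)$. The map $z\mapsto\beta=z+s$ is an increasing bijection from $\R$ onto $(0,\infty)$. The function $e^{sx}\one\{x\le\beta\}$ satisfies the hypotheses of \eqref{prod}. Its Gaussian integral is $e^{-\psi(\beta)}$, where
\[
\psi(\beta)=-\log\Phi(z)-s^2/2 .
\]
Differentiation gives $\psi'(\beta)=-s$. Standard Gaussian tail estimates give $\psi(0+)=\infty$, and $\psi(\beta)/Q(\beta)\to1$ as $\beta\to\infty$. In particular $\psi>0$.

The function $I(v)=\|v\|^2/2+\sum_i\psi(b_i+\ip v{e_i})$ therefore has a minimizer $v$ in the open set where all $\beta_i=b_i+\ip v{e_i}$ are positive. It satisfies $v=\sum_is_ie_i$, where $s_i$ corresponds to $\beta_i$. Shifting $Z$ by $v$ and applying \eqref{prod}, the probability in the lemma equals
\[
e^{-\|v\|^2/2}\,\E\prod_ie^{s_i\ip Z{e_i}}\one\{\ip Z{e_i}\le\beta_i\}\ge e^{-I(v)}\ge e^{-I(0)}.
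\]
Take $\kappa(b)=\sup_{\beta\ge b}\psi(\beta)/Q(\beta)$.
\end{IEEEproof}

\subsection{Reduction to a Covering Problem}
We work with the centered code of Proposition~\ref{repl}. Since $h=0$, the decoder returns one tuple and $\Pr\{\mathcal S\}=\Pc$.

We need a local limit statement. If $\beta$ is a Borel function with $|\beta(\tau)|\le Ce^{-|\tau|}$, and $\eta$ is bounded and continuous, then
\begin{equation}\label{local}
\sqrt n\,\E[\beta(\tau_j)\eta(U)]\to\int\beta(\tau)\dd\tau\int\eta\dd\bar\nu_j .
\end{equation}
To see this, apply Lemma~\ref{cond}. The term $H_g$ and the remainder each contribute $O(n^{-1/2})$ to the left side. The Gaussian term contributes $\int\beta(\tau)\,\E\,m(L_j+\tau/\sqrt n,\Gamma)\dd\tau$. Here $m(v,\Gamma)$ is the density of $V_j$ at $v$ times the conditional mean of $\eta(U)$, both computed under $\varphi$. This function is bounded and continuous, so \eqref{local} follows from $g\to\tilde g$. For nonnegative $\beta$ and bounded upper semicontinuous $\eta$, the right side of \eqref{local} still bounds the upper limit.

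Fix $A>0$ and put $a_j=\min\{1,e^{A-\tau_j}\}$. Then
\begin{equation}\label{split}
\one_{\mathcal S}\le\prod_j(1-a_j)+\sum_ja_j\one_{\mathcal S}.
\end{equation}
The mean of the product is $\Pr\{\tau_j\ge A+\mathsf E_j\text{ for all }j\}$, where the $\mathsf E_j$ are independent exponential variables of mean one. By \eqref{F}, \eqref{Fhat} and $g\to\tilde g$, it equals
\begin{equation}\label{bulk}
\Pr\{V\ge L\}-n^{-1/2}\Big((A+1)\sum_j|\nu_j|+o(1)\Big).
\end{equation}

Fix $j$ and introduce an auxiliary law $\mathbb Q$. Under it, the messages of the users $k>j$ are uniform, and $y\sim\mu_j$ is independent of them. For each tuple $w$ of messages of the first $j$ users, compute $g(w)$, $U(w,y)$ and $\tau(w,y)=\tau_j$ as if $w$ had been sent and $Y_j=y$. By \eqref{LR}, every $f\ge0$ satisfies
\begin{equation}\label{count}
\E_{\mathbb Q}\sum_wf(w,y)=\sqrt n\,\E\big[e^{-\tau_j}f\big((W_1,\dots,W_j),Y_j\big)\big].
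\end{equation}
The coordinates $(U_j,\dots,U_K)$ do not depend on $w$. Under $\mathbb Q$ they converge in law to $U^{(j)}$, again because $g\to\tilde g$.

For $0<\varepsilon<1$, let $\mathcal R_\varepsilon=\{u:u_k-u_0\ge L_k-\varepsilon\text{ for all }k\ne j\}$, with $L$ at its limit. Call $w$ a \emph{$t$-witness} if
\[
|g(w)|\le n^{1/4},\qquad|U(w,y)|\le n^{1/3},\qquad U(w,y)\in\mathcal R_\varepsilon,\qquad\tau(w,y)>t .
\]
By Proposition~\ref{repl} and \eqref{basic}, the probability that $\mathcal S$ occurs while the true tuple violates one of the first three conditions is $o(n^{-1/2})$. At most one $w$ is decoded at each $y$. So \eqref{count} gives
\begin{equation}\label{layer}
\sqrt n\,\E[a_j\one_{\mathcal S}]\le\int_{-\infty}^Ae^t\,\mathbb Q\{\text{a $t$-witness exists}\}\dd t+o(1).
\end{equation}

\subsection{The Covering Bound}
\begin{lemma}\label{cover}
For each fixed $t$,
\[
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \mathbb Q\{\text{a $t$-witness exists}\}\le\E\Big[1-\exp\big(-e^{-t}\bar q_j(U^{(j)})\big)\Big].
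\]
\end{lemma}
\begin{IEEEproof}
Write $N=N_j$ and $\omega=1-1/N$, and fix $\varsigma\ge2$. Represent $y$ as
\[
y=y_0\cos\theta+\sqrt N\,Z'\sin\theta,\qquad\sin^2\theta=\frac{\varsigma^2}{n(N-1)},
\]
where $0<\theta<\pi/2$, and $y_0\sim\mu_j$ and $Z'\sim\mathcal N(0,I_n)$ are independent. The pair $(y_0,y)$ is exchangeable. Let $s_w$ be the sum of the $j$ codewords of $w$, and put $v_w=s_w-\omega y_0$. Then
\[
\tau(w,y)-\tau(w,y_0)=\ip{v_w}{y-y_0}-\omega\|y-y_0\|^2/2 .
\]
The last term does not depend on $w$, and $\omega\|y-y_0\|^2\to\varsigma^2$ in probability.

Suppose that $|g(w)|\le n^{1/4}$ and $|U(w,y_0)|\le2n^{1/3}$. Then $\|y_0\|^2$, $\|s_w\|^2$ and $\|y_0-s_w\|^2$ equal $nN$, $n(N-1)$ and $n$, up to $o(n)$. Hence $\ip{v_w}{y_0}=o(n)$ and $\|v_w\|^2=n\omega+o(n)$. Put $e_w=v_w/\|v_w\|$. Outside one event of probability $o(1)$, and uniformly over such $w$,
\begin{equation}\label{move}
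\tau(w,y)=\tau(w,y_0)+(\varsigma+o(1))\ip{Z'}{e_w}-\varsigma^2/2+o(1).
\end{equation}
Call such a $w$ \emph{eligible} if also $U(w,y_0)\in\mathcal R_{2\varepsilon}$ and $\tau(w,y_0)\le t$.

\emph{Witnesses that are not eligible.} Exchange the roles of $y$ and $y_0$. Given $y$ and a witness $w$, the difference $U(w,y_0)-U(w,y)$ tends to zero in probability. The difference $\tau(w,y_0)-\tau(w,y)$ tends in law to $\mathcal N(-\varsigma^2/2,\varsigma^2)$. Both limits are uniform over witnesses. By \eqref{count} and \eqref{local}, the mean number of ineligible witnesses has upper limit at most
\[
\iota(\varsigma)=|\bar\nu_j|\int_t^\infty e^{-\tau}\,\Phi\Big(\frac{\tau-t-\varsigma^2/2}\varsigma\Big)\dd\tau ,
\]
and $\iota(\varsigma)\to0$ as $\varsigma\to\infty$.

\emph{Eligible witnesses.} By \eqref{move}, outside the exceptional event an eligible witness satisfies
\[
\ip{Z'}{e_w}>b_w,\qquad b_w=\frac{t-\tau(w,y_0)+\varsigma^2/2}{\varsigma+\varepsilon}\ge\frac\varsigma3 .
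\]
Condition on $y_0$ and on the messages of the users $k>j$. By Lemma~\ref{half}, one of these inequalities holds with probability at most $1-e^{-\lambda}$, where $\lambda=\kappa(\varsigma/3)\sum_{w\text{ eligible}}Q(b_w)$.

For $0<\eta\le1$, concavity gives $1-e^{-\lambda}\le1-\eta+\eta\log\eta+\eta\lambda$, with equality at $\eta=e^{-\lambda}$. Take $\eta$ to be a continuous function of $(U_j,\dots,U_K)$, evaluated at $y_0$. Apply \eqref{count} and \eqref{local}, together with
\[
\int_\R e^{-\tau}Q\Big(\frac{t-\tau+\varsigma^2/2}{\varsigma+\varepsilon}\Big)\dd\tau=e^{-t+\varsigma\varepsilon+\varepsilon^2/2}.
\]
Adding the two cases, the upper limit in the lemma is at most
\[
\iota(\varsigma)+\E\big[(1-\eta+\eta\log\eta)(U^{(j)})\big]+\kappa(\varsigma/3)\,e^{-t+\varsigma\varepsilon+\varepsilon^2/2}\int_{\mathcal R_{2\varepsilon}}\eta\dd\bar\nu_j .
\]
Let $\varepsilon\downarrow0$ and then $\varsigma\to\infty$. By \eqref{qbar}, the last term becomes $e^{-t}\E[(\eta\bar q_j)(U^{(j)})]$. Finally let $\eta$ tend almost everywhere to $\exp(-e^{-t}\bar q_j)$.
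\end{IEEEproof}

\subsection{Completion of the Proof}
Uniformly for $q$ in a bounded subset of $[0,\infty)$, and with $0\log0=0$,
\[
\int_{-\infty}^Ae^t\big(1-e^{-qe^{-t}}\big)\dd t=q\,(A+1-\gE-\log q)+O(e^{-A}).
\]
The integrand in \eqref{layer} is at most $e^t$, so the limits in Lemma~\ref{cover} may be taken inside the integral. With \eqref{qbar}, this gives
\[
\limsup_{n\to\infty}\sqrt n\,\E[a_j\one_{\mathcal S}]\le(A+1)|\nu_j|-\int(\gE+\log q_j)\dd\nu_j+O(e^{-A}).
\]
Insert this bound and \eqref{bulk} into \eqref{split}. The terms in $A+1$ cancel, and we let $A\to\infty$. Proposition~\ref{repl} and Lemma~\ref{shell} now give
\[
\Pc\le\Psi(L)+n^{-1/2}\big(B(L)-c\delta+o(1)\big).
\]
This proves \eqref{converse}. Equality forces $\delta\to0$, which gives the last assertion of Theorem~\ref{conv}.\hfill$\square$

\end{document}
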